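\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{guess}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Det}[1]{\det\nolimits_{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\title{Best approximation of operator determinants\\ by matrices with real spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
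\maketitle

\begin{abstract}
For a positive compact operator $K$ with eigenvalues $\la_j\sim aj^{-s}$ and an integer $p>1/s$, we show that an $N\times N$ matrix with real spectrum cannot reproduce the $p$-modified Fredholm determinant $\Det p(I+zK)$ on a disc $\abs z\le R$ with error below $\exp(-(C+o(1))N^{s/(s+2)}\log N)$. The constant $C=C(s,p)$ is explicit. The bound is attained, constant included, when the eigenvalues also satisfy a remainder estimate and a weak separation condition. As a result, the best $N$-point Nystr\"om rule with positive weights for the Dirichlet Green's kernel on $[0,1]$ gives the Fredholm determinant with error $N^{-(1+o(1))\sqrt{2N}}$.
\end{abstract}

\section{Introduction}
Let $K$ be a self-adjoint operator in the Schatten--von Neumann class $\mathcal J_p(\mathcal H)$, for instance an integral operator
\[
Ku(x)=\int_0^1k(x,y)u(y)\dd y
\]
with a symmetric kernel, and let $d_p(z)=\Det p(I+zK)$ be its $p$-modified Fredholm determinant. To evaluate $d_p$ on a disc, one replaces $K$ by an $N\times N$ matrix $A$ and commits the error
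\begin{equation}\label{err}
e(A)=\max_{\abs z\le R}\abs{d_p(z)-\Det p(I+zA)}.
\end{equation}
The matrices produced by the Galerkin method, and by the Nystr\"om method with positive weights, have real spectrum. In this paper we ask how small \eqref{err} can be for \emph{any} matrix with real spectrum.

Upper bounds for particular methods go back to Hilbert. Bornemann \cite{Bo} proved convergence of the Nystr\"om determinants for continuous kernels, with algebraic rates for kernels of finite smoothness and an exponential rate for analytic ones. Karambal \cite{Ka} considered $p$-modified determinants and collectively compact approximations in the sense of Anselone \cite{An}, with kernels that are not smooth on the diagonal. The rates reported in his four examples lie between $N^{-1}\log N$ and $N^{-4}$. Later work treats boundary integral operators \cite{ZB} and matrix-valued kernels on the line \cite{GZL}. We know of no earlier sharp lower bound that covers all discretisations with real spectrum. For $p=1$ our question concerns the speed of convergence in the theorem of Laguerre and P\'olya on limits of polynomials with real zeros \cite[Chap.~VIII]{Le}. The closest quantitative results that we know concern quadrature with equal weights. Bernstein \cite{Be} found that such a rule of degree $n$ on an interval needs of the order of $n^2$ nodes, and Gilboa and Peled \cite{GP}, using a method of Kane \cite{Kn}, determined the order for all doubling weights. In our problem the measure is the counting measure of the spectrum, which is discrete and has infinite mass, and every weight must equal one.

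Our answer is as follows. If $K$ is positive with eigenvalues $\la_j\sim aj^{-s}$, then every $N\times N$ matrix with real spectrum satisfies
\begin{equation}\label{main}
e(A)\ge\exp\Bigl(-(1+o(1))\frac{s^2}{s+2}\Bigl(\frac N{c_*}\Bigr)^{s/(s+2)}\log N\Bigr),
\end{equation}
with an explicit constant $c_*$ depending only on $s$ and $p$. Equality is attained if $\la_j=aj^{-s}(1+O(1/j))$ and every second gap $\la_j-\la_{j+1}$ is bounded below by a power of $j$. For such operators, algebraic rates are therefore far from optimal, but exponential convergence is impossible without non-real eigenvalues. The extremal matrices are built from the spectrum of $K$. They show that \eqref{main} is sharp and are not proposed as an algorithm. The rest of the paper has four sections. Section~2 recalls the determinants, defines $c_*$ and proves three lemmas. Section~3 contains the lower bound, the matching construction and a corollary for indefinite operators. In Section~4 we apply the results to the examples of \cite{Ka}, and realise the optimal rate for the first of them by a quadrature rule. Section~5 concludes.

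\section{The $p$-modified determinants and the moment problem}
Throughout, $s>0$, $\al=1/s$, and $p>\al$ is an integer. The set $X$ is either $[0,\infty)$ or $\R$. The letters $c$ and $C$ denote positive constants that may change from line to line.

For $K\in\mathcal J_p(\mathcal H)$ with eigenvalues $\la_j$, and in particular for a matrix, we have (cf.~\cite{Si})
\[
\Det p(I+zK)=\prod_j\Bigl[(1+z\la_j)\exp\Bigl(\sum_{k=1}^{p-1}\frac{(-z\la_j)^k}k\Bigr)\Bigr].
\]
Hence, when $\abs z\max_j\abs{\la_j}<1$,
\begin{equation}\label{log}
\log\Det p(I+zK)=-\sum_{k\ge p}\frac{(-z)^k}k\tr(K^k).
\end{equation}
Approximating the determinant thus amounts to matching power sums of eigenvalues. To compare two real, $p$-summable families $(\ell_j)$ and $(a_j)$ with $\ell_j>0$, we use the function
\begin{equation}\label{D}
D(t)=\begin{cases}\#\{j:\ell_j>t\}-\#\{j:a_j>t\},&t>0,\\ \#\{j:a_j<t\},&t<0.\end{cases}
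\end{equation}
If $f\in C^1(\R)$, $f(0)=0$ and $f'(t)=O(\abs t^{p-1})$ near $0$, then Fubini's theorem gives
\begin{equation}\label{trace}
\sum_jf(\ell_j)-\sum_jf(a_j)=\int f'(t)D(t)\dd t.
\end{equation}
In the same way, $\int\abs{t^{p-1}D(t)}\dd t\le\sum\ell_j^p+\sum\abs{a_j}^p$.

\begin{Def}\label{const}
Define the entire function $F$ and the polynomials $b_k(\theta)$ by
\[
F(x)=\sum_{k\ge0}\frac{(-x)^k}{k!\,(p-\al)_k},\qquad
\bigl(F(x)-\theta xF'(x)\bigr)^{-2}=\sum_{k\ge0}b_k(\theta)x^k,
\]
where $(\cdot)_k$ is the rising factorial. The polynomial $b_k$ has degree exactly $k$. We distinguish two cases.
\begin{itemize}
\item[I.] If $X=[0,\infty)$ or $p$ is odd, put $\theta=0$ and $\gamma=\Gamma(p-\al)^2b_{p-1}(0)$.
\item[II.] If $X=\R$ and $p$ is even, let $\theta$ be a real zero of $b_{p-1}$ of odd multiplicity, and put $\gamma=\Gamma(p-\al)^2\theta^2b_{p-2}(\theta)$.
\end{itemize}
Finally, set
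\[
\beta=\frac{\Gamma(\al+1/2)}{\sqrt\pi\,\Gamma(\al+1)},\qquad\kappa=\frac4{s+2},\qquad c_*=\beta\gamma\,(\kappa/4)^{2\al}.
\]
\end{Def}

Theorems \ref{lower} and \ref{upper} hold for every admissible choice of $\theta$, so $\gamma$ does not depend on that choice. For $p=1$ we get $\gamma=\Gamma(1-\al)^2$. For $p=2$ we get $\gamma=2\Gamma(2-\al)^2/(2-\al)$ in Case~I and $\gamma=\Gamma(2-\al)^2$ in Case~II.

The number $\gamma$ comes from a moment problem for the infinite measure
\[
\mathrm d\mu(x)=\al x^{-\al-1}\dd x,\qquad x>0.
\]
We treat it by the classical method of Chebyshev, Markov and Stieltjes. Part (a) below will serve for the construction and part (b) for the lower bound.

\begin{lem}\label{gauss}
We have $\gamma>0$, and the following hold.

\textup{(a)} There is a constant $C_0$ such that, for all large $n$, the interval $I_n=X\cap[-C_0n^{-2},1]$ contains nodes $x_1,\dots,x_n$ with $0<x_j^p\le1$, carrying weights $W_j>0$, for which
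\[
\sum_jW_jx_j^ph(x_j)=\int_0^1x^ph(x)\dd\mu(x)
\]
for every polynomial $h$ of degree at most $2n-2$. Moreover $S_n:=\sum_jW_j\sim\gamma n^{2\al}$.

\textup{(b)} There is a real entire function $g$, non-negative on $X$, such that
\begin{gather*}
g(x)=1+O(x^p)\ \ (x\to0),\qquad g(x)=O(x^{\al-1/2})\ \ (x\to+\infty),\\
\abs{g(z)}+\abs{g'(z)}\le C(1+\abs z)^Ce^{4\abs{\im\sqrt z}},\qquad\int_0^\infty(1-g)\dd\mu\ge\gamma.
\end{gather*}
\end{lem}

\begin{proof}
Let $\nu=p-\al-1>-1$. The Jacobi polynomials $P_n(x)={}_2F_1(-n,n+\nu+1;\nu+1;x)$ are orthogonal on $[0,1]$ for $x^p\dd\mu=\al x^\nu\dd x$ (cf.~\cite[Chap.~IV]{Sz}), and
\begin{equation}\label{P1}
P_n(0)=1,\qquad(-1)^nP_n(1)=\frac{n!}{(\nu+1)_n}\sim\Gamma(\nu+1)n^{-\nu}.
\end{equation}
The $k$th coefficient of $P_n(x/n^2)$ is that of $F$ multiplied by $\prod_{i<k}(n-i)(n+\nu+1+i)/n^2$. For $\frac n2(P_n-P_{n-1})(x/n^2)$ there is the further factor $k(2n+\nu)/(2(n+\nu+k))$. These two sequences therefore converge locally uniformly to $F$ and to $xF'$.

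In Case~I put $q=p-1$ and $\pi_n=P_n$. In Case~II put $q=p-2$ and
\[
\pi_n=P_n-\theta_n\frac n2(P_n-P_{n-1}),
\]
where the real numbers $\theta_n\to\theta$ are chosen so that the coefficient of $x^{p-1}$ in $\pi_n^{-2}$ vanishes. This is possible because $b_{p-1}$ changes sign at $\theta$. In both cases $\pi_n(x/n^2)\to F_\theta:=F-\theta xF'$. The zeros of $F$ are positive, so $b_{p-1}(0)>0$. Thus $\theta\ne0$ in Case~II, and $\pi_n$ has degree $n$ for large $n$.

The polynomial $\pi_n$ is orthogonal to all polynomials of degree at most $n+q-p$. Hence its zeros $x_j$ are real and simple, and they lie in $(0,1)$ with at most one exception, which can occur only in Case~II. In that case $F_\theta$ has order $1/2$ and only real zeros. If they were all positive, its product expansion would give $b_{p-1}(\theta)>0$. So $F_\theta$ has a negative zero, and by Hurwitz's theorem $\pi_n$ has a zero $x_1\in[-C_0n^{-2},0)$. In both cases $0<x_j^p\le1$. The interpolatory rule for $x^p\dd\mu$ with nodes $x_j$ is exact up to degree $2n+q-p\ge2n-2$, so its weights $w_j$ are positive. We put $W_j=w_j/x_j^p$.

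Let $\tau_n$ be the Taylor polynomial of $\pi_n^{-2}$ of degree $q$, and let $g_n=\pi_n^2\tau_n$. Then $g_n=1+O(x^p)$, and $g_n'=x^{p-1}\pi_nh$ with $\deg h\le n+q-p$. Exactness, integration by parts and orthogonality give
\begin{equation}\label{Sn}
S_n=\int_0^1(1-g_n)\dd\mu=g_n(1)-1-\int_0^1g_n'(x)x^{-\al}\dd x=g_n(1)-1.
\end{equation}
The $k$th coefficient of $\tau_n$ is $(b_k(\theta)+o(1))n^{2k}$, so $\tau_n(1)=(b_q(\theta)+o(1))n^{2q}$. In Case~II we have $\pi_n(1)\sim-\theta nP_n(1)$. Now \eqref{P1} and \eqref{Sn} yield $n^{-2\al}S_n\to\gamma$ in both cases.

For positivity we use a known probabilistic form of Hunter's theorem on complete symmetric polynomials (cf.~\cite{Hu,Ba}). Let $Y=\sum_j(\xi_j+\xi_j')/x_j$, where the $\xi_j,\xi_j'$ are independent exponential variables of mean one. Then $\pi_n(x)^{-2}=\mathbb Ee^{xY}$ near $0$, so
\[
\tau_n(x)=\mathbb E\sum_{k=0}^q\frac{(xY)^k}{k!}.
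\]
If $q$ is even, the sum is positive for all real $xY$. If $q$ is odd, then $X=[0,\infty)$ and $Y>0$. Hence $g_n\ge0$ on $X$. In Case~II we also have $\mathbb EY^q\ge(\mathbb EY^2)^{q/2}\ge\abs{x_1}^{-q}\ge cn^{2q}$, so $b_q(\theta)>0$. Thus $\gamma>0$ in both cases, and (a) is proved.

For (b), take
\[
g(x)=\lim_{n\to\infty}g_n(x/n^2)=F_\theta(x)^2\sum_{k\le q}b_k(\theta)x^k.
\]
The growth estimates follow from the standard asymptotics of Bessel functions, since
\[
F(x)=\Gamma(\nu+1)x^{-\nu/2}J_\nu(2\sqrt x),\qquad xF'(x)=-\Gamma(\nu+1)x^{(1-\nu)/2}J_{\nu+1}(2\sqrt x).
\]
By \eqref{Sn}, $n^{-2\al}S_n=\int_0^{n^2}(1-g_n(x/n^2))\dd\mu(x)$. On $[0,1]$ the integrand divided by $x^p$ converges uniformly. On $[1,n^2]$ the integrand is at most $1$, so Fatou's lemma gives $\gamma\le\int_0^\infty(1-g)\dd\mu$.
\end{proof}

The numbers $\beta$ and $\kappa$ come from an equilibrium measure under an upper constraint, in the sense of Rakhmanov \cite{Ra}. We define it directly as a mixture of arcsine laws, a device taken from \cite{KV}. Let $\mathrm d\omega(u)=\mathrm du/(\pi\sqrt{u(1-u)})$ on $[0,1]$. Let $\sigma$ be the image of $\mathrm d\omega(u)\dd v$ on $[0,1]\times(0,1]$ under $(u,v)\mapsto uv^{-s}$, and put
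\[
U(z)=\int\log\abs{1-z/t}\dd\sigma(t).
\]

\begin{lem}\label{pot}
The density of the probability measure $\sigma$ is at most $\min(\al\beta t^{-\al-1},\al t^{-1/2})$, and it equals $\al\beta t^{-\al-1}$ for $t\ge1$. The function $U$ is continuous and non-negative on $\C$, vanishes on $[0,1]$, and satisfies
\begin{equation}\label{U0}
U(z)=(\kappa+o(1))\abs{\im\sqrt z}\qquad(z\to0).
\end{equation}
For all $z\in\C$ and $r>0$,
\begin{equation}\label{trunc}
\int_{\abs{t-z}<r}\log\frac r{\abs{t-z}}\dd\sigma(t)\le C\sqrt r.
\end{equation}
\end{lem}

\begin{proof}
We have $\sigma((t,\infty))=\int\min(1,(u/t)^\al)\dd\omega(u)$, so the density is $\al t^{-\al-1}\int_{u<t}u^\al\dd\omega$. The claims about it follow from $\int u^\al\dd\omega=\beta$ and $\omega([0,t])\le\sqrt t$. The bound $\al t^{-1/2}$ implies \eqref{trunc}. The function $G(z)=\int\log\abs{1-z/u}\dd\omega(u)$ is the Green function of $\C\setminus[0,1]$, that is, $G(\sin^2\phi)=2\abs{\im\phi}$. In particular $G(z)=(2+O(\abs z))\abs{\im\sqrt z}$ near $0$. The remaining claims follow from $U(z)=\int_0^1G(v^sz)\dd v$ and $2\int_0^1v^{s/2}\dd v=\kappa$.
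\end{proof}

The last lemma is a version of Kane's criterion \cite[Proposition~20]{Kn} for a general linear functional. We write $\Var_If$ for the total variation of $f$ on $I$.

\begin{lem}\label{kane}
Let $I$ be a compact interval, $V$ a finite-dimensional space of real polynomials, $\mathcal L$ a linear functional on $V$, and $N\ge1$ an integer. Suppose that
\[
\mathcal Lf+\Var_If<N\max_If\qquad\text{for all }f\in V\setminus\{0\}.
\]
Then there are $u_1,\dots,u_N\in I$ with $\sum_if(u_i)=\mathcal Lf$ for all $f\in V$.
\end{lem}

\begin{proof}
Let $\varrho_f$ be the probability measure on $I$ with density proportional to $e^f$, and let $u_i(f)$ be its $i/N$-quantile. These points depend continuously on $f$, and $\sum_if(u_i(f))\ge N\int f\dd\varrho_f-\Var_If$. Fix a Euclidean norm on $V$. By Jensen's inequality, and since $\abs{f'}\le C\norm f$ on $I$,
\[
\int f\dd\varrho_f\ge\log\Bigl(\frac1{\abs I}\int_Ie^f\dd x\Bigr)\ge\max_If-O(\log\norm f)\qquad(\norm f\to\infty).
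\]
By compactness and homogeneity, $N\max_If-\Var_If-\mathcal Lf\ge c\norm f$. Hence the continuous map $f\mapsto\sum_i\delta_{u_i(f)}-\mathcal L$ from $V$ to $V^*\cong V$ points outwards on a large sphere. It has a zero by Brouwer's theorem.
\end{proof}

\section{Convergence analysis}
Let $K$ be a positive compact operator whose non-zero eigenvalues, repeated according to multiplicity, are $\la_1\ge\la_2\ge\cdots$. We use the following hypotheses. The lower bound needs only the first.

\begin{guess}\label{H1}
For some $a>0$, we have $\la_j\sim aj^{-s}$.
\end{guess}

\begin{guess}\label{H2}
For some $a>0$, we have $\la_j=aj^{-s}(1+O(1/j))$. Moreover, for some $B>0$, the inequality $\la_j-\la_{j+1}\ge j^{-B}$ holds for all large even $j$, or for all large odd $j$.
\end{guess}

Fix $R>0$. Let $E_N(X)$ be the infimum of the error \eqref{err} over all $N\times N$ matrices with spectrum in $X$, and put
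\[
\Omega_N=\frac{s^2}{s+2}\Bigl(\frac N{c_*}\Bigr)^{s/(s+2)}\log N.
\]
Multiplying $K$ by a positive constant only changes $R$, so in the proofs we take $a=\beta^s$. We use a large integer $M$, which is roughly the number of power sums that are matched, and the scaled eigenvalues
\[
\ell_j=M^s\la_j\sim(\beta M/j)^s.
\]
Note that $N\sim c_*M^{1+2\al}$ implies $\Omega_N\sim sM\log M$.

\begin{thm}\label{lower}
Under Hypothesis \ref{H1}, we have $E_N(X)\ge\exp(-(1+o(1))\Omega_N)$.
\end{thm}

\begin{proof}
Suppose not. Then there is $\eta>0$ such that, for infinitely many $N$, some $N\times N$ matrix $A$ with spectrum in $X$ satisfies
\[
e(A)\le M^{-(1+\eta)sM},\qquad M=\bigl\lceil(1+\eta)(N/c_*)^{s/(s+2)}\bigr\rceil.
\]
We show that $N\ge(c_*-o(1))M^{1+2\al}$, which contradicts the definition of $M$.

\emph{Step 1: moments.} Let $a_j$ be the eigenvalues of $M^sA$, define $D$ by \eqref{D}, and put $\rho(t)=t^{p-1}D(t)$. Fix $0<r<\min(R,1/\la_1)$. On $\abs z\le r$ we have $\Det p(I+zA)/d_p(z)=1+O(e(A))$. So the eigenvalues of $A$ have modulus less than $1/r$, and $\int\abs\rho\le M^C$. By \eqref{log} and Cauchy's estimate, $\abs{\tr(K^k)-\tr(A^k)}\le Cke(A)r^{-k}$ for $k\ge p$. Hence \eqref{trace} gives, for large $M$,
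\begin{equation}\label{mom}
\Bigl|\int t^k\rho(t)\dd t\Bigr|\le Ce(A)(M^s/r)^{k+p}\le M^{-\eta sM/2},\qquad0\le k\le M+1.
\end{equation}

\emph{Step 2: a polynomial with the sign of $\rho$.} This step uses the fact that $D$ takes integer values. Let $a_1^+\ge a_2^+\ge\cdots$ be the positive $a_j$, followed by zeros. Put $L=2\lfloor\beta M/2\rfloor<M$, so that $\ell_L\to1$, and put $\ell_0=\infty$. For $0\le k<L/2$, let $y_{2k+2}=\ell_{2k+2}$, and let $y_{2k+1}$ be the point of $[\ell_{2k+2},\ell_{2k}]$ nearest to $a^+_{2k+1}$.

Suppose that $\ell_{2k+2}<t<\ell_{2k}$. Then $2k$ or $2k+1$ of the $\ell_j$ exceed $t$. If $t<y_{2k+1}$, at least $2k+1$ of the $a_j$ exceed $t$, so $D(t)\le0$. If $t>y_{2k+1}$, at most $2k$ of them do, so $D(t)\ge0$. Consequently
\[
D(t)\prod_{j\le L}(t-y_j)\ge0\qquad(t>\ell_L).
\]
By Hypothesis \ref{H1} and Lemma \ref{pot}, the measures $M^{-1}\sum_{j\le L}\delta_{y_j}$ converge weakly to the restriction of $\sigma$ to $[1,\infty)$. Choose $y_{L+1},\dots,y_M\in(0,\ell_L]$ so that $M^{-1}\sum_{j\le M}\delta_{y_j}\to\sigma$ weakly, and set
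\[
\Pi(z)=z^{\varepsilon}e^{-Mc_0}\prod_{j=1}^M\frac{z-y_j}{1+y_j},\qquad c_0=\int\log\frac t{1+t}\dd\sigma(t).
\]
Here $\varepsilon\in\{0,1\}$ is chosen to make $t^{p-1}\Pi(t)$ positive for $t<0$. Then $\Pi\rho\ge0$ outside $[0,\ell_L]$, and the coefficients of $\Pi$ are at most $e^{CM}$ in modulus.

Weak convergence gives $M^{-1}\log\abs\Pi\to U$ locally uniformly in $\C\setminus[0,\infty)$. Truncating the logarithm and using \eqref{trunc}, we also get $M^{-1}\log\abs\Pi\le U+o(1)$ uniformly on bounded sets. In particular $\abs\Pi\le e^{o(M)}$ on $[0,\ell_L]$. Since $\int\Pi\rho=o(1)$ by \eqref{mom}, it follows that
\begin{equation}\label{L1}
\int\abs{\Pi\rho}\le\int\Pi\rho+2\int_0^{\ell_L}\abs{\Pi\rho}\le e^{o(M)}.
\end{equation}

\emph{Step 3: the Cauchy transform.} Fix $0<\kappa'<\kappa''<\kappa$. By \eqref{U0}, there is $\delta\in(0,1)$ with $U(z)\ge\kappa''\abs{\im\sqrt z}$ on $\abs z=\delta$. For non-real $z$ on this circle, the function $\mathcal C(z)=\int\rho(t)(z-t)^{-1}\dd t$ satisfies
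\[
\Pi(z)\mathcal C(z)=\int\frac{\Pi(t)\rho(t)}{z-t}\dd t+\int\frac{\Pi(z)-\Pi(t)}{z-t}\rho(t)\dd t.
\]
The last integral is $o(1)$ by \eqref{mom}. Hence, uniformly on the circle,
\begin{equation}\label{cauchy}
\abs{\im z}\,\abs{\mathcal C(z)}\le\exp\bigl(-\kappa''M\abs{\im\sqrt z}+o(M)\bigr).
\end{equation}
Indeed, outside any fixed arc around $z=\delta$ this follows from \eqref{L1}. On that arc the left-hand side is at most $\int\abs\rho\le M^C$, and $\abs{\im\sqrt z}$ is arbitrarily small if the arc is short.

\emph{Step 4: a test function.} Take $g$ from Lemma \ref{gauss}(b) and set
\[
\Phi(z)=g(hz)\bigl(1-(z/\delta)^{2p}\bigr)^{m+2},\qquad h=(\kappa'M/4)^2,\quad m=\lceil\tau M\rceil,
\]
with a small fixed $\tau>0$. The function $\Psi(z)=z^{1-p}\Phi'(z)$ is entire. On the circle we have $\abs{1-(z/\delta)^{2p}}\le C\abs{\im z}$, so $\Psi(z)/\im z$ is bounded there. Fubini's theorem and Cauchy's formula give
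\begin{equation}\label{contour}
\int_{-\delta}^\delta\Phi'(t)D(t)\dd t=\frac1{2\pi i}\oint_{\abs z=\delta}\Psi(z)\mathcal C(z)\dd z.
\end{equation}
By \eqref{cauchy} and the growth of $g$,
\[
\abs{\Psi(z)\mathcal C(z)}\le\abs{1-(z/\delta)^{2p}}^m\exp\bigl(-(\kappa''-\kappa')M\abs{\im\sqrt z}+o(M)\bigr).
\]
For $\abs{\arg z}\le1/(4p)$ the first factor is at most $2^{-m}$. On the rest of the circle it is at most $2^m$, while $\abs{\im\sqrt z}\ge c$. So \eqref{contour} tends to zero if $\tau$ is small enough.

Let $f=1-\Phi$ on $[-\delta,\delta]$ and $f=1$ elsewhere. Then $f$ is admissible in \eqref{trace}, $f\le1$ on $X$, and $f(t)\ge1-g(ht)$ for $t\ge0$. Therefore
\begin{equation}\label{count}
N\ge\sum_jf(a_j)=\sum_jf(\ell_j)+o(1)\ge\sum_j\bigl(1-g(h\ell_j)\bigr)+o(1).
\end{equation}
With $j(v)=\lceil\beta Mh^\al v\rceil$, the last sum equals $\beta Mh^\al\int_0^\infty(1-g(h\ell_{j(v)}))\dd v$. We have $h\ell_{j(v)}\to v^{-s}$ and $h\ell_{j(v)}\le Cv^{-s}$. Also $\abs{1-g(x)}\le C\min(x^p,x^{\al'})$ for $x>0$, where $\al'=\max(0,\al-1/2)<\al<p$. By dominated convergence the integral tends to $\int_0^\infty(1-g)\dd\mu\ge\gamma$. Thus \eqref{count} gives
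\[
N\ge\bigl(\beta\gamma(\kappa'/4)^{2\al}-o(1)\bigr)M^{1+2\al}.
\]
Letting $\kappa'\uparrow\kappa$ completes the proof.
\end{proof}

We now construct matrices that attain this bound. We first replace the very small eigenvalues of $K$ by finitely many numbers, matching only about $2\log^2M$ power sums. We then move about $M$ other eigenvalues, distributed according to $\sigma$, so as to match $(1-o(1))M$ power sums. The main point is that these eigenvalues remain real.

\begin{thm}\label{upper}
Under Hypothesis \ref{H2}, there are diagonal $N\times N$ matrices $A_N$ with entries in $X$ such that, for every $R>0$,
\[
e(A_N)\le\exp(-(1-o(1))\Omega_N).
\]
Consequently $-\log E_N(X)\sim\Omega_N$.
\end{thm}

\begin{proof}
Fix $\kappa'>\kappa$, and for large $M$ put
\[
T=\log M,\qquad n=\lceil\log^2M\rceil,\qquad\delta=\Bigl(\frac{4n}{\kappa'M}\Bigr)^2,\qquad\Lambda=\beta M\delta^{-\al}.
\]
By Hypothesis \ref{H2}, uniformly in $j$, $t>0$ and $M$,
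\begin{equation}\label{weyl}
\beta M\ell_j^{-\al}=j+O(1),\qquad\#\{j:\ell_j>t\}=\beta Mt^{-\al}+O(1).
\end{equation}

\emph{Step 1: the eigenvalues to be moved.} Let $\sigma_M$ be the restriction of $M\sigma$ to $[M^{-2},T]$, and define $\varphi$ by $\varphi(\beta Mt^{-\al})=\sigma_M((t,\infty))$, with $\varphi=0$ on $(-\infty,0]$. By Lemma \ref{pot}, $\varphi$ is non-decreasing with Lipschitz constant at most one. For each $j$ of the parity specified in Hypothesis \ref{H2}, select both indices $j-1$ and $j$ if
\[
\lfloor\varphi(j)/2\rfloor>\lfloor\varphi(j-2)/2\rfloor.
\]
The two sides differ by at most one, so the number of selected indices up to $j$ is $\varphi(j)+O(1)$. Let $y_1\ge\dots\ge y_m$ be the selected $\ell_j$. Then $m$ is even, $m=(1-o(1))M$, and by \eqref{weyl}
\begin{equation}\label{disc}
M^{-2}/2\le y_i\le3T/2,\qquad\#\{i:y_i>t\}=\sigma_M((t,\infty))+O(1).
\end{equation}
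Put $t_0=2T$, $t_{m/2}=0$, and $t_i=(y_{2i}+y_{2i+1})/2$ for $0<i<m/2$. The selected indices lie between $cMT^{-\al}$ and $CM^{1+2\al}$. The gap condition therefore gives a fixed $B_1\ge2$ such that every $t_i$ is at distance at least $r=M^{-B_1}$ from all the $y_j$.

Let $\Pi(z)=\prod_{i=1}^m(1-z/y_i)$. We claim that
\begin{equation}\label{Pi}
\Pi(t_i)\ge M^{-C}\quad(0\le i\le m/2),\qquad\abs{\Pi(z)}\le M^Ce^{MU(z)}\quad(\abs z\le1/M).
\end{equation}
For $\abs z\le2T$, the function $t\mapsto\log(\max(\abs{z-t},r)/t)$ has supremum norm and variation $O(\log M)$ on $[M^{-2}/2,2T]$. By \eqref{disc}, its sum over the $y_i$ differs from its $\sigma_M$-integral by $O(\log M)$. Removing the truncation costs $O(M\sqrt r)=O(1)$ by \eqref{trunc}. Adding the interval $[0,M^{-2}]$ costs $O(\log M)$, since $\sigma$ has density at most $\al t^{-1/2}$. Thus
\[
\sum_{i=1}^m\log\frac{\max(\abs{z-y_i},r)}{y_i}=MU(z)-M\int_T^\infty\log\abs{1-z/t}\dd\sigma(t)+O(\log M).
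\]
The last integral is non-positive for $z\in[0,2T]$, and it is $O(1/M)$ for $\abs z\le1/M$. Moreover $U\ge0$, and an even number of the $y_j$ lie below each $t_i$. This proves \eqref{Pi}.

\emph{Step 2: the small eigenvalues.} Let $\mathcal S$ be the set of unselected indices $j$ with $\ell_j\le\delta$. Only $O(M\sqrt\delta)=O(n)$ of the $y_i$ lie in $[0,\delta]$, so \eqref{weyl} gives
\[
\#\{j\in\mathcal S:\ell_j>\delta x\}=\Lambda(x^{-\al}-1)+O(n),\qquad0<x\le1.
\]
On $V=\operatorname{span}\{x^p,\dots,x^{2n-2}\}$ define $\mathcal Lf=\sum_{j\in\mathcal S}f(\ell_j/\delta)$. Integration by parts yields
\[
\mathcal Lf=\Lambda\int_0^1f\dd\mu+O(n\Var_{I_n}f).
\]
Let $f\in V\setminus\{0\}$, $f^*=\max_{I_n}f\ge0$, $h=f^*-f$, and $\norm h=\max_{[0,1]}h>0$. Lemma \ref{gauss}(a) gives
\[
\int_0^1f\dd\mu=S_nf^*-\sum_jW_jh(x_j)\le S_nf^*-\int_0^1x^ph\dd\mu\le S_nf^*-cn^{-2p}\norm h.
\]
The last step holds because, by Markov's inequality, $h\ge\norm h/2$ on a subinterval of $[0,1]$ of length $cn^{-2}$. By the Bernstein--Walsh inequality, the maximum modulus of a polynomial of degree at most $2n$ on $I_n$ is at most $C$ times that on $[0,1]$. Hence $\Var_{I_n}f\le Cn\norm h$. Since $\Lambda/n^{2p+2}\to\infty$, for large $M$ we obtain
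\[
\mathcal Lf+\Var_{I_n}f\le\Lambda S_nf^*-(c\Lambda n^{-2p}-Cn^2)\norm h<N_0f^*,\qquad N_0=\lceil\Lambda S_n\rceil.
\]
Lemma \ref{kane} provides $u_1,\dots,u_{N_0}\in\delta I_n\subset X$ such that the numbers
\[
\Delta_k=\sum_{j\in\mathcal S}\ell_j^k-\sum_iu_i^k,\qquad k\ge p,
\]
vanish for $p\le k\le2n-2$.

\emph{Step 3: the remaining error.} Form the function \eqref{D} from the families $(\ell_j)_{j\in\mathcal S}$ and $(u_i)$, and put $\rho(t)=t^{p-1}D(t)$. Then $\rho$ is supported in $\delta I_n$, $\int\abs\rho\le M^C$, and $\rho$ is orthogonal to all polynomials of degree less than $n_1=2n-1-p$. For $z\notin\delta I_n$ let
\[
H(z)=\exp\Bigl(-z^{1-p}\int\frac{\rho(t)}{z-t}\dd t\Bigr).
\]
By \eqref{trace}, near infinity we have
\begin{equation}\label{Hinf}
\log H(z)=-\sum_{k\ge p}\frac{\Delta_k}{kz^k}.
\end{equation}
Let $\chi$ be the Chebyshev polynomial defined by $\chi(\delta\sin^2\phi)=\cos(2n_1\phi)$. It is bounded by a constant on $\delta I_n$, and orthogonality gives
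\[
\int\frac{\rho(t)}{z-t}\dd t=\frac1{\chi(z)}\int\frac{\chi(t)\rho(t)}{z-t}\dd t.
\]
For fixed $\eta>0$ and large $M$, the ellipse $\mathcal E_\eta=\{\delta\sin^2\phi:\im\phi=\eta\}$ surrounds $\delta I_n$ at distance at least $c\delta$. On it, $\abs\chi\ge\sinh(2n_1\eta)$ and $\abs{\im\sqrt z}\le\sqrt\delta\sinh\eta$. Together with \eqref{Pi} and \eqref{U0}, this gives
\[
\abs{H-1}\le M^Ce^{-4n\eta},\qquad\abs\Pi\le M^C\exp\bigl(4n(\kappa/\kappa'+o(1))\sinh\eta\bigr)\qquad\text{on }\mathcal E_\eta.
\]
Fix $\eta$ so small that $\kappa\sinh(2\eta)<2\eta\kappa'$. As $\log M=o(n)$, there is $c_1>0$ such that
\begin{equation}\label{small}
\abs{H-1}+\abs{\Pi\,(H-1)}\le e^{-2c_1n}\qquad\text{on }\mathcal E_\eta\cup\mathcal E_{2\eta}.
\end{equation}
By the maximum principle, the bound on $H-1$ also holds outside $\mathcal E_\eta$.

\emph{Step 4: moving the selected eigenvalues.} Let $P$ be the polynomial part of $\Pi H$ at infinity. It is real and has the same degree and leading coefficient as $\Pi$. For either of the two ellipses $\mathcal E$,
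\[
\frac1{2\pi i}\oint_{\mathcal E}\frac{\Pi(\zeta)(H(\zeta)-1)}{\zeta-z}\dd\zeta=
\begin{cases}P(z)-\Pi(z),&z\text{ inside }\mathcal E,\\P(z)-\Pi(z)H(z),&z\text{ outside }\mathcal E.\end{cases}
\]
The ellipses have length $O(\delta)$, and every real $t$ is at distance at least $c\delta$ from one of them. So \eqref{small} gives, uniformly for $t\in\R$,
\[
P(t)=\Pi(t)\bigl(1+O(e^{-2c_1n})\bigr)+O(e^{-2c_1n}).
\]
Put $Q=P-e^{-c_1n}$. For large $M$, the polynomial $Q$ is negative at every $y_i$. It is positive at every $t_i$ by \eqref{Pi}, since $e^{-c_1n}$ decays faster than any power of $M$. Thus $Q$ has two zeros in each interval $(t_i,t_{i-1})$, and all its zeros $q_1,\dots,q_m$ lie in $(0,2T)$. At infinity $Q-\Pi H=O(1)$, so $Q/\Pi=H\cdot(1+O(z^{-m}))$. Taking logarithms and using \eqref{Hinf}, we find
\begin{equation}\label{match}
\sum_iq_i^k+\sum_iu_i^k=\sum_iy_i^k+\sum_{j\in\mathcal S}\ell_j^k,\qquad p\le k<m.
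\end{equation}

\emph{Step 5: the matrix.} Let $M^sA$ be the diagonal matrix whose entries are the $q_i$, the $u_i$, and the unselected $\ell_j>\delta$. Its order is
\[
N_0+O(\Lambda+M)\sim\gamma\Lambda n^{2\al}=\beta\gamma(\kappa'/4)^{2\al}M^{1+2\al}.
\]
In the quotient $\Det p(I+zA)/d_p(z)$ the common eigenvalues cancel. The others have modulus at most $2TM^{-s}$. By \eqref{log} and \eqref{match},
\[
e(A)\le M^C(2RTM^{-s})^m=M^{-(s-o(1))M}.
\]
Given $\epsilon\in(0,1)$ and a large $N$, take $M=\lfloor(1-\epsilon)(N/c_*)^{s/(s+2)}\rfloor$. If $\kappa'$ is close enough to $\kappa$, then $A$ has order at most $N$, and we pad it with zeros. Its error is at most $\exp(-(1-\epsilon-o(1))\Omega_N)$. The construction does not involve $R$, so letting $\epsilon\to0$ sufficiently slowly gives one sequence for all $R$. The last assertion follows from Theorem \ref{lower}.
\end{proof}

\begin{rem}
The restriction on the spectrum is essential. Let $p=1$ and assume Hypothesis \ref{H1}. Then $\log\abs{d_1(z)}\le C\abs z^\al$, so the $k$th Taylor coefficient of $d_1$ lies between $\la_1\cdots\la_k$ and $(C/k)^{sk}$. Every polynomial of degree at most $N$ with constant term one equals $\det(I+zA)$ for some complex $N\times N$ matrix. Hence the best error among all matrices is $N^{-(s+o(1))N}$.
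\end{rem}

\begin{rem}
Orthogonal projection methods are far from optimal. If $A$ is a compression of $K$ to an $N$-dimensional subspace, the min--max principle gives $\tr(K^p)-\tr(A^p)\ge\sum_{j>N}\la_j^p$. Comparing the coefficients of $z^p$ then gives $e(A)\ge cN^{1-ps}$.
\end{rem}

\begin{rem}
For $p=2$, the constant $c_*$ in Case~II is $1-\al/2$ times that in Case~I. So under Hypothesis \ref{H2}, the Hilbert--Schmidt determinant of a positive operator is approximated strictly better by indefinite Hermitian matrices than by positive ones.
\end{rem}

Indefinite operators can be treated by passing to $K^2$, as in \cite[Theorem~3.2]{Ka}. For general $p$, equation \eqref{log} gives
\begin{equation}\label{square}
\Det p(I+zK)\,\Det p(I-zK)=\Det{\lceil p/2\rceil}(I-z^2K^2).
\end{equation}

\begin{cor}\label{indef}
Let $K$ be self-adjoint, and suppose that $\abs K$ satisfies Hypothesis \ref{H1}. Then for large $N$,
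\[
E_N(\R)\ge\exp\bigl(-CN^{s/(s+1)}\log N\bigr).
\]
If $K$ is unitarily equivalent to $K_+\oplus(-K_+)$, where $K_+$ is positive and satisfies Hypothesis \ref{H2}, then also $E_N(\R)\le\exp(-cN^{s/(s+1)}\log N)$ for large $N$.
\end{cor}

\begin{proof}
Suppose that $A$ has real spectrum and $e(A)\le1$. By \eqref{square}, the matrix $A^2$ reproduces $\Det{\lceil p/2\rceil}(I+zK^2)$ on $\abs z\le R^2$ with error $O(e(A))$. Apply Theorem \ref{lower} to $K^2$, with $2s$ in place of $s$. For the second claim, apply Theorem \ref{upper} to $K_+^2$ with $X=[0,\infty)$, obtaining a matrix $A_+$ of order $\lfloor N/2\rfloor$. Take $A=A_+^{1/2}\oplus(-A_+^{1/2})$ and use \eqref{square} again.
\end{proof}

\section{Examples}
We now go through the four examples of \cite{Ka}.

\begin{exmp}\label{green}
Consider the Green's kernel
\[
k(x,y)=\min(x,y)\bigl(1-\max(x,y)\bigr),\qquad x,y\in[0,1].
\]
Here $\la_j=(\pi j)^{-2}$ and $d_1(z)=\sinh(\sqrt z)/\sqrt z$. With $s=2$ and $p=1$ we have $\beta=2/\pi$, $\gamma=\pi$ and $c_*=1/2$, so $\Omega_N=\sqrt{2N}\log N$. A quadrature rule with nodes $x_j\in(0,1)$ and weights $w_j>0$ defines the Nystr\"om matrix $A=(k(x_i,x_j)w_j)$ and the operator $K_Nu(x)=\sum_jw_jk(x,x_j)u(x_j)$. The Gauss--Legendre rule gives an error of order $N^{-2}$ (cf.~\cite{Bo,Ka}). The next theorem gives the best error that any such rule can achieve.
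\end{exmp}

\begin{thm}\label{nystrom}
For the kernel of Example \ref{green}, $p=1$ and any $R>0$, the infimum of $e(A)$ over all rules with at most $N$ nodes and positive weights is
\[
N^{-(1+o(1))\sqrt{2N}}.
\]
This rate is attained by rules that are symmetric about $1/2$, and whose operators $K_N$ are collectively compact and converge pointwise to $K$ on $C[0,1]$.
\end{thm}

\begin{proof}
A Nystr\"om matrix is similar to the positive semidefinite matrix $(\sqrt{w_i}\,k(x_i,x_j)\sqrt{w_j})$. So the lower bound follows from Theorem \ref{lower}.

For the upper bound we may assume that $N=2q$. Take the matrices of Theorem \ref{upper} with $X=[0,\infty)$. After an arbitrarily small perturbation their eigenvalues satisfy $a_1>\dots>a_{2q}>0$. We use the classical reconstruction of a symmetric string of beads from its spectrum \cite[Supplement~II]{GK}. The function
\[
\mathfrak m_N(z)=\frac12\prod_{j=1}^q\frac{1+za_{2j}}{1+za_{2j-1}}
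\]
has negative, interlacing poles and zeros, with a pole nearest to the origin. By Stieltjes' theorem it has an expansion
\[
\mathfrak m_N(z)=l_0+\cfrac1{w_1z+\cfrac1{l_1+\dots+\cfrac1{w_qz+1/l_q}}}
\]
with all $l_i,w_i>0$. Setting $z=0$ shows that $\sum l_i=1/2$. Give the weight $w_i$ to the two nodes $1/2\pm(l_0+\dots+l_{i-1})$, and let $\omega_N$ be the resulting measure on $(0,1)$.

The equation $(I+zK_N)u=0$ is equivalent to $u''=zu\,\omega_N$ with $u(0)=u(1)=0$. Solving from the right endpoint shows that a non-zero solution on $[1/2,1]$ with $u(1)=0$ satisfies $-u(1/2)/u'(1/2)=\mathfrak m_N(z)$. The poles of $\mathfrak m_N$ thus give eigenfunctions that are even about $1/2$, and its zeros give odd ones. Hence the Nystr\"om matrix has exactly the eigenvalues $a_1,\dots,a_{2q}$, and the rate is attained.

It remains to prove the convergence of $K_N$. The determinants converge locally uniformly in $\C$, so $a_j\to\la_j$ for each $j$, and $\sum a_j\to\sum\la_j=1/6$. Therefore $\sum_{j\le N}\abs{a_j-\la_j}\to0$, and
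\[
\mathfrak m_N(z)\to\tanh(\sqrt z/2)/\sqrt z\qquad(z>0).
\]
The function $\mathfrak m_N$ is the characteristic function, in Krein's sense, of the string on $[1/2,1)$ with mass distribution $\omega_N$. The limit is that of the string of unit density. Kasahara's continuity theorem \cite{Ks} states that convergence of the characteristic functions for $z>0$ is equivalent to convergence of the mass functions at the continuity points of the limit. So $\omega_N$ converges to Lebesgue measure vaguely on $(0,1)$. The measures $y(1-y)\dd\omega_N(y)$ have total mass $\sum a_j\to1/6$. Hence they are tight on $(0,1)$ and converge weakly to $y(1-y)\dd y$. Finally, the function $k(x,y)/(y(1-y))$ is bounded and continuous on $[0,1]\times(0,1)$. It follows that the set $\{K_Nu:\norm u_\infty\le1,\ N\ge2\}$ is bounded and equicontinuous, and that $K_Nu\to Ku$ uniformly for each $u\in C[0,1]$.
\end{proof}

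\begin{rem}
The rules just constructed converge for integrands of the form $y(1-y)u(y)$ with $u$ continuous. We do not claim that the sums of their weights stay bounded.
\end{rem}

\begin{exmp}
Let $k(x,y)=\frac1{12}-\frac12\abs{x-y}+\frac12(x-y)^2$ on $[0,1]^2$. The non-zero eigenvalues are $(2\pi j)^{-2}$, each of multiplicity two, so Hypothesis \ref{H2} holds with the even indices. For $p=1$ we obtain again
\[
E_N(\R)=N^{-(1+o(1))\sqrt{2N}}.
\]
\end{exmp}

\begin{exmp}
Let $k(x,y)=\operatorname{sgn}(x-y)$ on $[-1,1]^2$. Then
\[
d_2(z)=\cosh(2z)=\prod_{j\ge1}\Bigl(1+\frac{16z^2}{\pi^2(2j-1)^2}\Bigr).
\]
A Nystr\"om matrix with positive weights and zero diagonal is similar to a real skew-symmetric matrix. The $2$-modified determinants of real skew-symmetric $N\times N$ matrices are exactly the products $\prod_{j\le N/2}(1+a_jz^2)$ with $a_j\ge0$. We apply Theorems \ref{lower} and \ref{upper} in the variable $z^2$, with $s=2$, $p=1$ and order $\lfloor N/2\rfloor$. The best error among real skew-symmetric matrices is therefore $N^{-(1+o(1))\sqrt N}$.
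\end{exmp}

\begin{exmp}
Let $k(x,y)=\abs{x-y}^{-1/2}$ on $[-1,1]^2$, and let $p=3$. The operator is positive, and $\la_j=a(j+b+O(1/j))^{-1/2}$ for some constants $a>0$ and $b$ (Ukai \cite{Uk}; see \cite[Theorem~2.3]{CK} with $H=3/4$). So Hypothesis \ref{H2} holds with $s=1/2$. Here $F(x)=1-x+x^2/4-\cdots$, which gives $\gamma=5/2$. With $\beta=3/8$ we get $c_*=3/125$, and
\[
-\log E_N(\R)\sim\frac1{10}\Bigl(\frac{125N}3\Bigr)^{1/5}\log N.
\]
\end{exmp}

\section{Conclusion}
We have proved a lower bound for the error in approximating $\Det p(I+zK)$ on a disc by matrices with real spectrum, for every positive operator with $\la_j\sim aj^{-s}$ and $ps>1$. Under Hypothesis \ref{H2} the bound gives the exact asymptotics of the logarithm of the best error. For the Green's kernel the optimal rate is reached by a collectively compact Nystr\"om approximation with positive weights. The lower bound does not constrain discretisations with non-real eigenvalues, which product integration may produce. Two questions remain open here: the sharp constant for indefinite operators in Corollary \ref{indef}, and whether rules as good as those of Theorem \ref{nystrom} can be constructed without knowing the spectrum.

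\end{document}
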